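# The price of unobservable resets in active learning of timed automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** An algorithm that learns a timed automaton from membership and equivalence queries is not told where the clocks are reset. We prove, without any complexity assumption, that this raises the number of queries from polynomial to exponential, for learners whose hypotheses have polynomially many clocks and at most exponentially many locations.

If the teacher reveals resets, such a learner can identify every deterministic timed automaton of description size at most $s$ with $O(s^2)$ queries, for any number of clocks and with binary constants. If resets are hidden, we exhibit automata with $k$ clocks and size polynomial in $k$ on which every learner needs $2^{k/4}$ queries, unless it builds a hypothesis with more than $2^{k/4}$ clocks or more than $2^{2^{k/4}}$ locations. These targets are reset-free event-recording automata, and they differ only in the resets of one clock.

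For a fixed number $k\ge5$ of clocks and maximal constant $K$, the number of queries that such learners need with hidden resets lies between $K^{k-4}$ and $K^k$, up to factors polynomial in $s$. All our bounds concern the number of queries, not the running time.

## 1 Introduction

In active learning [Ang87], a learner identifies an unknown language by questioning a teacher. A *membership query* asks whether a word belongs to the language. An *equivalence query* submits a hypothesis, which the teacher either approves or refutes with a counterexample. For finite automata, polynomially many queries suffice.

Timed automata [AD94] add clocks, which transitions may test and reset. A timed word records actions and delays, but leaves no trace of the resets. In event-recording automata [AFH99] the actions determine the resets, and early learning algorithms relied on this [GJP06]. Henry, Jéron and Markey [HJM20] removed this link with *reset-free event-recording automata* (RERAs). They identified the inference of resets as the main obstacle on the way to general deterministic timed automata (DTAs), and proposed to prune wrong reset guesses early rather than enumerate them.

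Other algorithms meet the same obstacle. Those of [ACZZZ20] and [TZA24] are first designed for a teacher who reveals resets, and then pay an exponential overhead to guess them. For one clock, the guesses can be handed to a constraint solver [XAZ22], and there is a canonical choice of resets [DGS26]. Waga [Wag23] learns all DTAs with a number of queries doubly exponential in the number of clocks. These are upper bounds for particular algorithms. They do not tell whether hidden resets have an inherent cost, or whether better pruning could remove it.

We show that the cost is inherent, and we measure it. Some restriction on hypotheses is needed, since any finite class can be learned with few queries by submitting the majority vote of the remaining candidates [Lit88]. We use a generous one: polynomially many clocks and exponentially many locations, in terms of the size $s$ of the target. This leaves room for the whole region graph. Our results are the following.

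- With observable resets, $O(s^2)$ queries suffice for all DTAs (Theorem 2 and Corollary 1).
- With unobservable resets, exponentially many queries are needed. This holds for RERAs with constants at most 8, even if the learner is given everything except the resets of one clock (Theorem 1).
- For a fixed number $k\ge5$ of clocks, the price of hiding resets is between $K^{k-4}$ and $K^k$, up to polynomial factors in $s$. It is thus close to the number of regions. If only words of length at most $m$ matter, the exponent of $m$ in the best bound of the form $\mathrm{poly}(s)\,m^{c}$ is between $k-4$ and $2k+1$.
- To recover a polynomial number of queries with hidden resets and polynomially many clocks, doubly exponentially many locations are necessary and sufficient.

The lower bound uses clocks to store a secret hash of the input, which the word does not reveal. The upper bounds rest on a structural fact: if a set of $k$-clock DTAs is almost unanimous on every word, its majority vote is a DTA with only $2k$ clocks.

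The closest negative result we know of is by Verwer, de Weerdt and Witteveen [VWW11]: two-clock DTAs cannot be identified from polynomial data, because the words that distinguish them may be exponentially long. That argument is about the length of words and is unaffected by revealing resets. Cryptographic reductions in the style of [AK95] are conditional, and bound time rather than queries.

We borrow several tools. Reasoning on majority votes comes from the theory of approximate fingerprints and certificates [Ang90, Heg95, HPRW96]; see also [CF20]. The hash function is Rabin's [Rab81]. Preserving a value by resetting a clock periodically is the wrapping technique of [HKPV98]. Deforming time in order to find the dates on which a residual depends is an idea from [BL12, CLP20].

All proofs are given in the appendix.

## 2 Preliminaries

### 2.1 Timed automata

A *timed word* over a finite alphabet $\Sigma$ is a sequence $u=t_0(a_1,t_1)\cdots(a_q,t_q)$ of letters $a_i$ and real *dates* $t_0\le\dots\le t_q$. Its length is $q$, its *delays* are the numbers $t_i-t_{i-1}$, and $\mathrm{end}(u)=t_q$. A *continuation* of $u$ is a sequence $w$ of dated letters such that $uw$ is a timed word.

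A *timed automaton* has finitely many locations and clocks, an initial location, accepting locations, and transitions. Each transition carries a letter, a guard and a set of clocks to reset. A guard is a conjunction of constraints $x\sim c$, with $c\in\mathbb N$ and ${\sim}\in\{<,\le,=,\ge,>\}$. All clocks are reset at $t_0$. The value of a clock is the time elapsed since its latest reset, whose date we call its *reset date*. Acceptance thus depends only on letters and delays.

The automaton is *deterministic* if any two transitions with the same source, the same letter and compatible guards have the same target and resets. A blocked run of a DTA is continued in a rejecting sink, without resets.

**Definition 1 ([HJM20]).** A *RERA* is a timed automaton with one clock $x_a$ for each letter $a$, in which a transition on $a$ resets either $x_a$ alone or nothing.

A *warp* is an increasing bijection $\pi$ of $\mathbb R$ such that $\pi(t+1)=\pi(t)+1$ for all $t$. It acts on words and continuations through their dates. For an integer $c$, we have $t'-t\sim c$ if and only if $\pi(t')-\pi(t)\sim c$. A DTA therefore takes the same transitions on $u$ and on $\pi(u)$.

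### 2.2 Learners and teachers

The target belongs to a finite class $\mathcal C$ of DTAs, which the learner knows. Learning ends when an equivalence query is approved. We count queries of both kinds, in the worst case over targets and counterexamples. We limit neither the computing time nor the length of queried words.

Resets are *observable* if the answer to a membership query also lists the clocks that the target resets at each step, as with the powerful teacher of [TZA24]. Otherwise they are *unobservable*. In learning with *horizon* $m$, equivalence queries compare languages only on words of length at most $m$.

**Definition 2.** The *width* of a timed automaton with $\kappa$ clocks and $n$ locations is $\kappa+\log n$.

Logarithms are in base 2. Polynomial width means polynomially many clocks and at most exponentially many locations.

## 3 Hiding a fingerprint in the resets

In this section we build a class of RERAs that almost all agree on every word, although their common behaviour has no automaton of small width. A teacher can then answer according to this common behaviour for a long time.

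### 3.1 Running a program on clocks

Fix an integer $P\ge2$ and counters $c_1,\dots,c_j$ with values in $\{0,\dots,2P-1\}$. An *instruction* has the form

> if $c_i\ge\theta$, add the vector $\delta$ to the counters,

with $\theta\in\{0,\dots,P\}$ and $\delta\in\{-P,\dots,P\}^j$. A *program* is a list of instructions, each switched *on* or *off*. An instruction that is off does nothing.

We use the alphabet $\{a_1,\dots,a_j,b,\#\}$ and store $c_i$ in the clock $x_{a_i}$. Let $D=3P$. A *round* is the sequence
$$R=(b\,a_1\cdots a_j)^D\,\#\,\#,$$
where each $b$, called a *tick*, comes after a delay of 1 and every other letter after a delay of 0. To add $\delta_i$ to $c_i$ during a round, the automaton resets $x_{a_i}$ when it reaches $D-\delta_i$.

**Example 1.** Let $P=2$, so that $D=6$, and let a clock start a round with value 1. If it is reset on reaching 5, at the fourth tick, it ends the round with value 2. If it is reset on reaching 6, at the fifth tick, it ends with value 1. The word read is the same in both cases.

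**Proposition 1.** *For every program with $T$ instructions, there is a deterministic RERA with an entry location, an exit location, $O(j(T+1))$ locations and transitions, and constants at most $4P$, with the following properties when it is entered with $x_b=x_\#=0$.*

1. *It reaches the exit on $R^{T+1}$ and on no other sequence of letters and delays. At the exit, $x_b=x_\#=0$.*
2. *If the clocks $x_{a_i}$ hold the counters at the entry, and the program keeps the counters in their range, then these clocks hold the result at the exit.*
3. *The switches affect only which transitions reset $x_\#$.*

### 3.2 The targets

Let $P$ be prime, and consider four *operations* on Laurent polynomials over $\mathbb F_P$. The operation $\uparrow$ multiplies by $X$, $\downarrow$ divides by $X$, $\oplus$ adds 1, and $\ominus$ subtracts 1. For a sequence $\sigma$ of operations, let $F_\sigma$ be the result of applying $\sigma$ to 0, from left to right.

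A small automaton cannot store $F_\sigma$, but it can store its remainder modulo a secret polynomial. Let $I_d$ be the set of monic irreducible polynomials of degree $d$ over $\mathbb F_P$, other than $X$.

**Proposition 2.** *Let $d,e\ge1$ and $2\le\lambda\le P$. Put $\ell=\lambda^e$ and $k=d+e+3$. There are deterministic RERAs $A_g$, for $g\in I_d$, over $k$ letters, and an injective encoding $\mathrm{enc}$ of operation sequences, such that $A_g$ accepts*
$$L_g=\{\mathrm{enc}(\sigma)\;:\;|\sigma|\le\ell\text{ and }g\text{ divides }F_\sigma\}.$$
*The automata $A_g$ have $O(k^3\log^2P)$ locations and transitions and constants at most $4P$. They differ only in which transitions reset $x_\#$.*

*The word $\mathrm{enc}(\sigma)$ consists of one fixed block for each operation of $\sigma$, followed by one final letter. Its delays are 0 or 1. For $|\sigma|\le\ell$, its length is at most some $m_0=O(\ell k^3P\log^2P)$.*

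### 3.3 Answering the learner

All the languages $L_g$ contain
$$L_*=\{\mathrm{enc}(\sigma)\;:\;|\sigma|\le\ell\text{ and }F_\sigma=0\}.$$
A word outside $L_*$ lies in few of them, because a nonzero polynomial has few factors. On the other hand, an automaton for $L_*$ must remember about $\ell/4$ bits.

**Proposition 3.** *Suppose that $\mu\log(m_0+1)<\lfloor\ell/4\rfloor$. With unobservable resets, every learner for $\{A_g:g\in I_d\}$ whose hypotheses have width at most $\mu$ needs at least $P^d/(2\ell)$ queries, even with horizon $m_0$. This remains true if hypotheses may be nondeterministic and may use diagonal constraints and arbitrary constants.*

Three choices of the parameters give our main result.

**Theorem 1.** *In each of the following cases there is a class of deterministic RERAs with $k$ letters, $k$ clocks, constants at most $K$, and $O(k^3\log^2K)$ locations and transitions. Its members differ only in the resets of one clock. When resets are unobservable, it has the stated property.*

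- **(a)** *Let $K=8$ and let $k$ be large enough. Every learner whose hypotheses have at most $2^{k/4}$ clocks and at most $2^{2^{k/4}}$ locations needs at least $2^{k/4}$ queries.*
- **(b)** *Fix $\gamma\ge1$, let $K=8$ and let $k$ be large enough. Every learner whose hypotheses have width at most $k^\gamma$ needs at least $2^k/k^{O(1)}$ queries, even with a horizon $m=k^{O(1)}$.*
- **(c)** *Fix $\gamma\ge1$ and $k\ge5$, and let $K$ be large enough. Every learner whose hypotheses have width at most $(\log K)^\gamma$ needs at least $K^{k-4}/(\log K)^{O(1)}$ queries, even with a horizon $m=K(\log K)^{O(1)}$.*

With observable resets, a single membership query identifies the target in each of these classes: the resets along $\mathrm{enc}(\uparrow)$ spell out $g$.

In case (b) the class has fewer than $2^k$ members. Trying them one by one is therefore optimal up to a polynomial factor, whatever pruning rule is used. This applies in particular to any learner whose hypotheses are RERAs with no more locations than it has observations. During its first $2^k$ queries, such a learner has width at most $2k$.

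## 4 Building a candidate from a majority vote

We now turn to upper bounds. In this section, $V$ is a finite nonempty family of DTAs with the same $k\ge1$ clocks and with constants at most $K\ge1$. Their locations, including the sink, are among $\{1,\dots,n\}$, with $n\ge2$. We put
$$N=n\,(4kK+2)^k.$$

**Definition 3.** The family $V$ is *$\varepsilon$-unanimous* if, on every timed word, a fraction at least $1-\varepsilon$ of its members give the same verdict. It is *$p$-coherent* if, after every timed word, a fraction at least $p$ of its members have the same vector of reset dates.

We assume that $V$ is $\varepsilon$-unanimous with $0<\varepsilon\le1/8$. We write $M$ for the language of its majority vote, and $\mathrm{res}(u)$ for the set of continuations $w$ such that $uw\in M$. The product of all members of $V$ accepts $M$, but it has $k|V|$ clocks. Our aim is to keep only $2k$.

### 4.1 Selecting the dates to remember

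**Definition 4.** A reset date is *live* after $u$ if it is at least $\mathrm{end}(u)-K$. A class of $\mathbb R/\mathbb Z$ is *popular* after $u$ if more than half of the members of $V$ have a live reset date in it. The set $S(u)$ of *anchors* consists of $\mathrm{end}(u)$ and, for each popular class, the latest date of $u$ in that class.

Each member of $V$ has at most $k$ reset dates, so fewer than $2k$ classes are popular. Hence $|S(u)|\le2k$. The anchors lie in $[\mathrm{end}(u)-K,\mathrm{end}(u)]$ and are distinct modulo 1. For every warp $\pi$, we have $S(\pi u)=\pi S(u)$ and $\mathrm{res}(\pi u)=\pi\,\mathrm{res}(u)$.

Moving the dates of one unpopular class affects too few automata to overturn the vote. By repeating such moves, we obtain the following invariance.

**Proposition 4.** *If a warp $\pi$ fixes every anchor of $u$, then $\pi\,\mathrm{res}(u)=\mathrm{res}(u)$.*

### 4.2 Counting and folding

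We write $u\approx u'$ if one warp maps $S(u)$ onto $S(u')$ and $\mathrm{res}(u)$ onto $\mathrm{res}(u')$. This is an equivalence relation. If it had many classes, two inequivalent words would be confused by a noticeable fraction of $V$, and unanimity would fail. Coherence makes such confusions more frequent. This is the only place where observable resets will help.

**Proposition 5.** *The relation $\approx$ has at most $(K+1)^{2k}Z$ classes, where one can take*

1. *$Z=N^{|V|}$ in all cases;*
2. *$Z=2N$ if $\varepsilon\le1/(4N)$;*
3. *$Z=2N/p^2$ if $V$ is $p$-coherent and $\varepsilon\le p^2/(4n)$.*

The classes can then be folded into an automaton that assigns one clock to each anchor.

**Proposition 6.** *If $\approx$ has $C$ classes, then $M$ is accepted by a DTA with $2k$ clocks, constants at most $2K$, and at most $(2k)!\,C$ locations.*

## 5 Learning with and without reset information

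The learner fixes $\varepsilon$ and maintains the family $V$ of the members of $\mathcal C$ that agree with all answers received so far. It repeats the following step.

- If there is a word on which no answer is shared by a fraction $1-\varepsilon$ of $V$, it asks a membership query on that word. When resets are observable, they count as part of the answer.
- Otherwise $V$ is $\varepsilon$-unanimous, and it submits the automaton of Proposition 6.

**Theorem 2.** *Let $\mathcal C$ be a finite class of DTAs with the same $k\ge1$ clocks, constants at most $K\ge1$, and at most $n\ge2$ locations including the sink. For each row of the table there is a learner for $\mathcal C$ whose hypotheses are DTAs with $2k$ clocks and constants at most $2K$, and which meets the stated bounds.*

| | Resets | Queries before the last one | Locations of hypotheses |
|---|---|---|---|
| (a) | observable | $16\,n\ln\lvert\mathcal C\rvert$ | $n\,(2kK)^{O(k)}$ |
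| (b) | unobservable | $4\,n\,(4kK+2)^k\ln\lvert\mathcal C\rvert$ | $n\,(2kK)^{O(k)}$ |
| (c) | unobservable, horizon $m\ge1$ | $4\,n\,(m+2)^{2k+1}\ln\lvert\mathcal C\rvert$ | $n\,(2kKm)^{O(k)}$ |
| (d) | unobservable | $8\ln\lvert\mathcal C\rvert$ | $N^{\lvert\mathcal C\rvert}(2kK)^{O(k)}$ |

For fixed $k\ge5$, rows (b) and (c) should be compared with Theorem 1(c), where the targets have size $(\log K)^{O(1)}$. For hypotheses of polynomial width, the best exponent of $K$ is between $k-4$ and $k$, and the best exponent of $m$ is between $k-4$ and $2k+1$. (When $m>K$, the learner of row (b) serves in place of that of row (c).) With observable resets, both exponents drop to zero.

**Corollary 1.** *Consider the DTAs that can be described in at most $s$ bits, with constants in binary. The learner is given $s$ and the alphabet.*

1. *With observable resets, they can be learned with $O(s^2)$ queries, using hypotheses with $O(s)$ clocks and $2^{O(s^2)}$ locations.*
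2. *With unobservable resets, a learner whose hypotheses have $s^{O(1)}$ clocks needs, in the worst case, either $2^{s^{\Omega(1)}}$ queries or a hypothesis with $2^{2^{s^{\Omega(1)}}}$ locations.*
3. *With unobservable resets, $O(s)$ queries suffice, using hypotheses with $O(s)$ clocks and $2^{2^{O(s)}}$ locations.*

## 6 Conclusion

For hypotheses of polynomial width, the visibility of resets decides whether DTAs can be learned with polynomially many queries. Hidden resets turn clocks into private memory. For a fixed number of clocks, the learner pays for nearly every value that this memory can take. Pruning reset guesses may help on typical systems, but it cannot remove this cost in the worst case.

Several questions remain. Our lower bound needs five clocks, and we have not determined the exact exponent of $K$. For bounded constants, our bounds are $2^{\Omega(k)}$ and $2^{O(k\log k)}$. The lower bound does not cover hypotheses with arbitrarily many clocks. Finally, the hard targets use equality guards and zero delays, and it would be useful to know whether the separation survives without them.

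## A Proofs

### A.1 Proofs of Section 3

**Proof of Proposition 1.** Number the rounds $0,\dots,T$. Let $\delta^r$ be the vector of instruction $r$, and put $\delta^0=0$. In round $r$, the location holds a flag $\varphi\in\{0,1\}$, and the round adds $\varphi\delta^r$ to the counters.

The locations are $q_{r,\varphi,i}$ for $0\le i\le j$, one location $q'_r$ for each round, and the exit. The entry is $q_{0,0,0}$, and the exit has no outgoing transition. The transitions are as follows.

- From $q_{r,\varphi,0}$, the letter $b$ with guard $x_b=1$ resets $x_b$ and leads to $q_{r,\varphi,1}$.
- From $q_{r,\varphi,i}$ with $i\ge1$, three transitions on $a_i$ lead to $q_{r,\varphi,i+1}$, the last index being taken modulo $j+1$. All require $x_b=0$. They distinguish whether $x_{a_i}$ is below, equal to or above $D-\varphi\delta^r_i$. Only the case of equality resets $x_{a_i}$.
- From $q_{r,\varphi,0}$, the letter $\#$ with guard $x_b=0\wedge x_\#=D$ leads to $q'_r$. It resets $x_\#$ exactly when $r<T$ and instruction $r+1$ is on.
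- All transitions from $q'_r$ read $\#$, require $x_b=0$ and reset $x_\#$. For $r=T$ there is one, leading to the exit. For $r<T$, let $c_i\ge\theta$ be the test of instruction $r+1$. The guard $x_\#=0\wedge x_{a_i}\ge\theta$ leads to $q_{r+1,1,0}$. The guards $x_\#=0\wedge x_{a_i}<\theta$ and $x_\#>0$ both lead to $q_{r+1,0,0}$.

This is a deterministic RERA of the stated size, with constants at most $D+P=4P$. Item 3 is immediate.

The guards on $x_b$ force the delays. Each round starts with $x_\#=0$, so the guard $x_\#=D$ forces exactly $D$ ticks in each completed round. All other case distinctions are exhaustive. This proves item 1.

For item 2, let a clock start a round with value $v$, and let $\delta$ be the amount to be added. Both $v$ and $v+\delta$ lie in $[0,2P)$. The clock reaches $D-\delta$ at tick number $D-(v+\delta)$, which lies in $\{1,\dots,D\}$, and is reset there. It then grows to $v+\delta$ by the end of the round. Since $v+\delta<2P\le D-\delta$, it is not reset a second time. Finally, the next round gets flag 1 exactly when its instruction is on and its test holds. ∎

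**Proof of Proposition 2.** We use $j=d+e+1\ge3$ counters, named $h_0,\dots,h_d$ and $z_1,\dots,z_e$. The alphabet has $j+2=k$ letters. Write $g=\sum_{i\le d}g_iX^i$, so that $g_d=1$ and $g_0\ne0$.

After processing a sequence $\sigma$, the following invariant holds.

- The $h_i$ lie in $[0,P)$, $h_d=0$, and the polynomial $h=\sum h_iX^i$ is congruent to $F_\sigma$ modulo $g$.
- We have $|\sigma|=\sum z_i\lambda^{i-1}$, with $z_i<\lambda$ for $i<e$.

*Counting operations.* The program of each operation first adds 1 to $z_1$. Then, for $i=1,\dots,e-1$, it executes "if $z_i\ge\lambda$, subtract $\lambda$ from $z_i$ and add 1 to $z_{i+1}$". Between operations, $z_e<\lambda$ holds exactly when $|\sigma|<\ell$.

*Pouring.* Given an index $i$ and multipliers $\beta_{i'}\in[0,P)$ for $i'\ne i$, the following program adds $\beta_{i'}h_i$ to each $h_{i'}$ modulo $P$ and sets $h_i$ to 0. Let $B=\lceil\log P\rceil$. For $r=B-1,\dots,0$:

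1. For each $i'\ne i$ and each $0\le r'<B$, execute "if $h_i\ge2^r$, add $(2^{r+r'}\bmod P)$ to $h_{i'}$". This instruction is on exactly when bit $r'$ of $\beta_{i'}$ is 1. Follow it with "if $h_{i'}\ge P$, subtract $P$ from $h_{i'}$".
2. Execute "if $h_i\ge2^r$, subtract $2^r$ from $h_i$".

At stage $r$ we have $h_i<2^{r+1}$, so the test $h_i\ge2^r$ reads bit $r$ of the original value. All counters stay in $[0,2P)$. There are $O(dB^2)$ instructions, and the multipliers affect only the switches.

*The four operations.*

- For $\oplus$ and $\ominus$, add $1$ or $P-1$ to $h_0$, and subtract $P$ if the result is at least $P$.
- For $\uparrow$, pour $h_i$ into $h_{i+1}$ with multiplier 1, for $i=d-1,\dots,0$. This multiplies $h$ by $X$. Then pour $h_d$ with multipliers $-g_{i'}\bmod P$, which subtracts $h_dg$.
- For $\downarrow$, pour $h_0$ with multipliers $-g_{i'}/g_0\bmod P$. This subtracts $(h_0/g_0)g$ and leaves a multiple of $X$. Then pour $h_i$ into $h_{i-1}$ with multiplier 1, for $i=1,\dots,d$.

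Each program preserves the invariant and has $O(k^2\log^2P)$ instructions. Its list of instructions does not depend on $g$.

*Assembly.* Take the four automata given by Proposition 1, and merge their exits into one location $q_{\rm init}$, which is initial. From $q_{\rm init}$, the letters $a_1,a_2,a_3,b$ lead to the four entries, with guard $x_b=0\wedge z_e<\lambda$. The letter $\#$ leads to the only accepting location, with guard $x_b=0\wedge\bigwedge_i h_i=0$. In these guards a counter stands for its clock. None of these five transitions resets a clock, and the accepting location has no outgoing transition.

The block of an operation is its selecting letter, after delay 0, followed by the rounds of its program. It has $O(k^3P\log^2P)$ letters. The final letter is $\#$, after delay 0. Proposition 1 and the invariant show that the automaton accepts $L_g$. ∎

**Proof of Proposition 3.** We establish two claims.

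*Claim 1. For every timed word, at most $\ell/d$ of the languages $L_g$ disagree with $L_*$ on it.*

A disagreement can occur only on a word $\mathrm{enc}(\sigma)$ with $|\sigma|\le\ell$, $F_\sigma\ne0$ and $g\mid F_\sigma$. Any two exponents of $F_\sigma$ differ by at most $\ell$. Thus $F_\sigma$ is a power of $X$ times a nonzero polynomial of degree at most $\ell$. That polynomial has at most $\ell/d$ factors in $I_d$.

*Claim 2. Every hypothesis $H$ of width at most $\mu$ disagrees with $L_*$ on some word of length at most $m_0$.*

Let $\nu=\lfloor\ell/4\rfloor$. For $y\in\{0,1\}^\nu$, put
$$\sigma_y=\ \uparrow\oplus^{y_1}\cdots\uparrow\oplus^{y_\nu},\qquad \sigma'_y=\ominus^{y_\nu}\downarrow\cdots\ominus^{y_1}\downarrow .$$
The sequence $\sigma_y\sigma'_{y'}$ has length at most $\ell$, and
$$F_{\sigma_y\sigma'_{y'}}=\sum_{i=1}^{\nu}(y_i-y'_i)X^{-i}.$$
Its encoding is therefore in $L_*$ exactly when $y=y'$.

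Suppose that $H$ is correct on all these words. For each $y$, choose an accepting run on $\mathrm{enc}(\sigma_y\sigma'_y)$, and record its location and clock values after the blocks of $\sigma_y$. These $2^\nu$ records are distinct. Otherwise we could join the beginning of one run to the end of another, and $H$ would accept $\mathrm{enc}(\sigma_y\sigma'_{y'})$ for some $y\ne y'$.

The recorded clock values are integers between 0 and $m_0$. If $H$ has $n$ locations and $\kappa$ clocks, we obtain
$$2^\nu\le n\,(m_0+1)^\kappa\le(m_0+1)^\mu,$$
contrary to the assumption on $\mu$. The argument uses neither determinism nor the form of the guards.

*The teacher.* The teacher answers membership queries according to $L_*$, and refutes each hypothesis with a word given by Claim 2.

There are at least $P^d/(2d)$ monic irreducible polynomials of degree $d$ over $\mathbb F_P$ [Sho09, Ch. 19]. Hence $|I_d|\ge P^d/(2d)$; for $d=1$ this follows from $|I_1|=P-1$. After $Q<P^d/(2\ell)$ queries, Claim 1 shows that at most $Q\ell/d<|I_d|$ of the languages $L_g$ disagree with $L_*$ on a queried word or a counterexample. For any other $g$, all answers were correct for the target $A_g$, and no hypothesis has been approved. ∎

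**Proof of Theorem 1.** We apply Propositions 2 and 3 with $d=k-3-e$.

(a) Take $P=\lambda=2$ and $e=\lfloor k/3\rfloor$. Then $\ell=2^e$ and $\log(m_0+1)=O(k)$. The hypotheses have width at most $\mu=2^{k/4+1}$, so the condition of Proposition 3 holds for large $k$. The number of queries is at least $2^{k-4-2e}\ge2^{k/3-4}\ge2^{k/4}$.

(b) Take $P=\lambda=2$ and $e=\lceil(\gamma+1)\log k\rceil$. Then $k^{\gamma+1}\le\ell\le2k^{\gamma+1}$ and $m_0=k^{O(1)}$. The condition holds for $\mu=k^\gamma$ and large $k$. The number of queries is at least $2^{k-4}/\ell^2$.

(c) By Bertrand's postulate, there is a prime $P$ between $K/8$ and $K/4$. Take $e=1$ and $\lambda=\ell=\lceil(\log K)^{\gamma+2}\rceil$, which is at most $P$ for large $K$. Then $m_0\le K(\log K)^{O(1)}$, and the condition holds for $\mu=(\log K)^\gamma$. The number of queries is at least $(K/8)^{k-4}/(2\ell)$. ∎

### A.2 Proofs of Section 4

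We repeatedly use the following observation.

> (∗) The verdict of $A\in V$ on $uw$ is determined by $w$, the location of $A$ after $u$, and, for each clock, the comparisons of $t-\rho$ with $0,\dots,K$. Here $\rho$ is the reset date of that clock after $u$, and $t$ ranges over the dates of $w$. If $\rho$ is not live, then $t-\rho>K$ for all such $t$.

**Proof of Proposition 4.** It suffices to show that $\mathrm{res}(\pi u)=\mathrm{res}(u)$. Let $\tau=\mathrm{end}(u)$. Represent the classes modulo 1 of the dates of $u$ by points
$$\tau=y_0<y_1<\dots<y_q<\tau+1,$$
and put $y'_i=\pi(y_i)$. Since $\pi$ fixes $\tau$, the $y'_i$ also form an increasing sequence in $[\tau,\tau+1)$ that starts at $\tau$.

We pass from $(y_i)$ to $(y'_i)$ one coordinate at a time. First we update the coordinates with $y'_i>y_i$, by decreasing index. Then we update those with $y'_i<y_i$, by increasing index. Every intermediate sequence is strictly increasing. It is therefore the image of $(y_i)$ under a piecewise linear warp that fixes $\tau$.

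Applying these warps to $u$ gives a chain of words from $u$ to $\pi u$, all ending at $\tau$. Each member of $V$ takes the same transitions on all of them, and the same clocks have live reset dates.

Let $u'$ and $u''$ be consecutive in the chain. They differ only in the dates that come from one class of $u$. This class is moved by $\pi$, so it contains no anchor and is not popular. At least half of the members of $V$ thus have the same live reset dates after $u'$ and $u''$. By (∗), each of them gives the same verdict on $u'w$ and $u''w$, for every continuation $w$.

A fraction at most $2\varepsilon<1/2$ of $V$ disagrees with $M$ on one of these two words. Some member therefore gives the same verdict on both and agrees with $M$ on both. Hence $\mathrm{res}(u')=\mathrm{res}(u'')$. ∎

**Proof of Proposition 5.** We proceed in three steps.

*Aligning the anchors.* Let $\tau=\mathrm{end}(u)$. List the anchors $y\ne\tau$ by increasing fractional part of $\tau-y$, and record the integer parts of the numbers $\tau-y$. We call this list the *shape* of $u$. It has fewer than $2k$ entries, all in $\{0,\dots,K-1\}$, so there are at most $(K+1)^{2k}$ shapes. If two words have the same shape, a piecewise linear warp maps the anchors of one onto those of the other.

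It remains to bound by $Z$ the size of any finite set $U$ of pairwise inequivalent words of the same shape. After warping, we may assume that they have the same anchor set $S$, with maximum $\tau$. Their residuals are then pairwise different. For each pair, choose a continuation that lies in exactly one of the two residuals. Let $W$ be the finite set of all dates in these continuations.

*Defining signatures.* The points of $S+\mathbb Z$ cut the real line into open intervals, called *gaps*. Each gap contains finitely many points of $W+\mathbb Z$, and finitely many points congruent modulo 1 to a date of a word of $U$. On each gap of one period, choose an increasing bijection that moves all points of the second kind below all points of the first kind. These bijections extend to a warp that fixes $S+\mathbb Z$ pointwise.

Apply this warp to the words of $U$, and leave the chosen continuations unchanged. By Proposition 4, the residuals do not change. Now, in each gap, every date of a word of $U$ is smaller than every point of $W+\mathbb Z$.

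Divide $(-\infty,\tau]$ into *cells*: the ray $(-\infty,\tau-K)$, the points of $S+\mathbb Z$ in $[\tau-K,\tau]$, and the gaps within that interval. There are at most $1+(2kK+1)+2kK=4kK+2$ cells. The *signature* of $u\in U$ under $A\in V$ consists of the location of $A$ after $u$ and the cell of the reset date of each clock. There are at most $N$ signatures.

Let $\rho$ and $\rho'$ be dates of words of $U$ in the same cell. Let $t\in W$ and $c\in\{0,\dots,K\}$. Then $t-\rho$ and $t-\rho'$ compare in the same way with $c$:

- in the ray, both exceed $K$;
- at a point, $\rho=\rho'$;
- in a gap, $t-c$ is either outside the gap or larger than both $\rho$ and $\rho'$.

By (∗), if two words of $U$ have the same signature under $A$, then $A$ gives the same verdict when either is followed by their separating continuation. It thus disagrees with $M$ on one of these two words. Consequently:

> (∗∗) Two distinct words of $U$ have the same signature under a fraction at most $2\varepsilon$ of the members of $V$.

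*Counting.* By (∗∗), two distinct words cannot have the same signature under every member of $V$. Hence $|U|\le N^{|V|}$, which is item 1.

For the other items, let $G$ be a set of signatures with $\varepsilon\le p^2/(4|G|)$. Suppose that each of $r\ge1$ words of $U$ has its signature in $G$ under a fraction at least $p$ of $V$. Let $Y_{A,\xi}$ be the number of these words that have signature $\xi$ under $A$. For $A$ uniform in $V$, the Cauchy–Schwarz inequality gives
$$\mathbb E\sum_{\xi\in G}Y_{A,\xi}^2\ \ge\ \frac1{|G|}\Big(\mathbb E\sum_{\xi\in G}Y_{A,\xi}\Big)^2\ \ge\ \frac{r^2p^2}{|G|}.$$
The sum on the left counts ordered pairs of words with the same signature in $G$. By (∗∗), its expectation is at most
$$r+2\varepsilon r(r-1)\ <\ r+\frac{r^2p^2}{2|G|}.$$
Therefore $r<2|G|/p^2$.

For item 2, take for $G$ the set of all signatures, and $p=1$.

For item 3, group the signatures by their vector of cells. There are at most $N/n$ groups, each of size $n$. By coherence, every word of $U$ has a group that contains its signature under a fraction at least $p$ of $V$. Each group serves fewer than $2n/p^2$ words in this way, so $|U|\le2N/p^2$. ∎

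**Proof of Proposition 6.** Choose a representative in each class of $\approx$, and a set of $2k$ clocks. A location of the automaton $H$ is a pair $(u,\alpha)$, where $u$ is a representative and $\alpha$ is an injection from $S(u)$ into the clocks. There are at most $(2k)!\,C$ such pairs. The pair is accepting if $u\in M$. The initial location is any pair in which $u$ represents the words of length 0.

We maintain the following invariant.

> If $H$ is in $(u,\alpha)$ after reading $v$, there is a warp $\pi$ such that $\pi(\mathrm{end}(u))=\mathrm{end}(v)$, $\pi\,\mathrm{res}(u)=\mathrm{res}(v)$, and the clock $\alpha(y)$ has reset date $\pi(y)$ for every $y\in S(u)$.

It holds initially, since a word of length 0 has a single anchor and all clocks are reset at that date. Applied to the empty continuation, the invariant shows that $H$ accepts $M$.

*Guards.* Fix $(u,\alpha)$, and let $\tau=\mathrm{end}(u)$. Divide $[\tau,\infty)$ into *slots*: the points of $S(u)+\mathbb Z$ in $[\tau,\tau+K]$, the open intervals between consecutive such points, and the ray $(\tau+K,\infty)$. Each dividing point has the form $y+c$ with $y\in S(u)$ and $c\in\{0,\dots,2K\}$.

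The guard of a slot $J$ is the conjunction of all constraints $\alpha(y)\sim c$, with $y\in S(u)$ and $0\le c\le2K$, such that $t-y\sim c$ holds for all $t\in J$. Two different slots have incompatible guards, because they compare differently with the supremum of the earlier one. Under the invariant, the guard of $J$ holds at date $t$ whenever $\pi^{-1}(t)\in J$.

*Targets and resets.* For each letter $a$ and slot $J$, choose $t_J\in J$ and put $u'=u\,(a,t_J)$. We claim that
$$S(u')\subseteq S(u)\cup\{t_J\}.$$
Let $y\in S(u')$ differ from $t_J$. Its class is popular after $u'$ and is not the class of $t_J$. Every live reset date in this class after $u'$ was therefore already a live reset date after $u$. So the class is popular after $u$, and $y$ is the latest date of $u$ in it. This proves the claim.

Define $\alpha'$ on $S(u')$ as follows. It agrees with $\alpha$ on the anchors other than $t_J$. There are at most $2k-1$ of them, so some clock $z$ is unused, and we put $\alpha'(t_J)=z$.

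Let $\hat u$ be the representative of $u'$, and let $\theta$ be a warp with $\theta S(\hat u)=S(u')$ and $\theta\,\mathrm{res}(\hat u)=\mathrm{res}(u')$. It maps $\mathrm{end}(\hat u)$ to $t_J$, as these are the largest anchors. The transition on $a$ with the guard of $J$ resets $z$ and leads to $(\hat u,\alpha'\circ\theta)$.

*Preservation of the invariant.* Suppose that $H$ reads $(a,t)$ after $v$, and that $t'=\pi^{-1}(t)$ lies in the slot $J$. We find a warp $\eta$ that maps $t_J$ to $t'$, fixes the other anchors of $u'$, and satisfies
$$\eta\,\mathrm{res}(u')=\mathrm{res}(u\,(a,t')).$$

- If $J$ is bounded, choose $\eta$ to fix $S(u)+\mathbb Z$ pointwise and to map $t_J$ to $t'$. Proposition 4 gives $\eta\,\mathrm{res}(u)=\mathrm{res}(u)$. Restricting this equality to continuations that begin with $(a,t')$ gives the required one.
- If $J$ is the ray, no date of $u$ is live after $u'$, so $S(u')=\{t_J\}$. Let $\eta$ be the translation by $t'-t_J$. In each member of $V$, all clocks exceed $K$ when the last letter of $u\,(a,t_J)$ or $u\,(a,t')$ is read. That member takes the same transition in both cases, and the clocks that it does not reset stay above $K$. The required equality follows.

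Thus $\pi\eta$ maps $\mathrm{res}(u')$ onto $\mathrm{res}(v\,(a,t))$. It maps $t_J$ to $t$, the new reset date of $z$. It maps every other anchor $y$ of $u'$ to $\pi(y)$, the unchanged reset date of $\alpha(y)$. The invariant therefore holds after the transition, with the warp $\pi\eta\theta$. ∎

### A.3 Proofs of Section 5

**Proof of Theorem 2.** After a membership query, less than a fraction $1-\varepsilon$ of $V$ remains, whatever the answer. After a counterexample, at most a fraction $\varepsilon$ remains, because the hypothesis accepted the majority language. The target always stays in $V$. The number $Q$ of queries before the last one thus satisfies $(1-\varepsilon)^Q|\mathcal C|\ge1$, which gives $Q\le\varepsilon^{-1}\ln|\mathcal C|$.

By Propositions 5 and 6, each hypothesis has at most $(2k)!\,(K+1)^{2k}Z$ locations. It remains to choose $\varepsilon$.

(a) Take $\varepsilon=1/(16n)$. When a hypothesis is submitted, on every word a fraction at least $1-\varepsilon$ of $V$ performs the same resets. So $V$ is $\frac12$-coherent, and item 3 of Proposition 5 gives $Z=8N$.

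(b) Take $\varepsilon=1/(4N)$. Item 2 gives $Z=2N$.

(c) Replace each automaton of $\mathcal C$ by its product with a counter of steps from 0 to $m$. From step $m+1$ on, the new automaton is in a rejecting sink and resets all clocks at every step. It has at most $n'=n(m+2)$ locations.

After any given word, the vector of reset dates takes at most $(m+1)^k$ values over the new family. Every nonempty subfamily is therefore $p$-coherent for $p=(m+1)^{-k}$. Take $\varepsilon=p^2/(4n')$ and apply item 3 with $n'$ in place of $n$.

All the new automata reject the words longer than $m$. The learner never queries such a word, and its hypotheses reject them too. A teacher with horizon $m$ for the original target is thus an ordinary teacher for the new one.

(d) Take $\varepsilon=1/8$ and apply item 1. ∎

**Proof of Corollary 1.** The class has $2^{O(s)}$ members. After naming the clocks uniformly and adding unused ones, we may take $k=s$, $n=s+1$ and $K=2^s$. Items 1 and 3 are then rows (a) and (d) of Theorem 2.

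The automata of Theorem 1(a) have description size $k^{O(1)}$. They therefore belong to the class for some $k=s^{\Omega(1)}$. For large $s$, any fixed polynomial in $s$ is smaller than $2^{k/4}$, and item 2 follows. ∎
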